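# A Blossom Approach for Master/Slave Factors and Related Constrained Matching Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted factors of a graph in which each node has a set of admissible degrees and certain nodes may be used only together with their masters. The problem is solved in polynomial time whenever the degree vectors admitted by each component of the dependence digraph form a jump system. Any other satisfiable component type, combined with ordinary degree constraints, makes it NP-hard. The method also solves weighted matching with Δ-matroid constraints on disjoint groups of at most four nodes, apart from one constraint and its twists.

## 1. Introduction

Weighted matching tolerates few side constraints. Two known ones are master/slave dependencies within pairs of nodes, which Hefner and Kleinschmidt introduced for manpower scheduling, and degree sets with small gaps. In this paper we determine when the two can be combined. The combination needs a new algorithm, which turns out to apply to other constraints as well.

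We begin with the definitions. Let $G=(V,E)$ be a graph, possibly with parallel edges, with integer edge weights. Let $D=(V,A)$ be a *dependence digraph*. If $(u,v)\in A$, then $u$ is a *slave* of $v$ and $v$ is a *master* of $u$. Each node has a set $B(v)\subseteq\{0,\dots,\deg v\}$. An *MS-factor* is a set $F\subseteq E$ whose degrees satisfy
$$d_F(v)\in B(v)\quad (v\in V),\qquad d_F(u)>0\Rightarrow d_F(v)>0\quad((u,v)\in A).$$
If all $B(v)$ equal $\{0,1\}$, these are the *MS-matchings* of [HK1]. The *degree system* of a connected component of $D$ is the set of integer vectors on its nodes which satisfy these conditions.

A *step* from $x$ toward $y$ in $\mathbb Z^n$ changes one coordinate of $x$ by one and decreases $\|x-y\|_1$. A nonempty set $J\subseteq\mathbb Z^n$ is a *jump system* if, for $x,y\in J$, every step from $x$ toward $y$ either ends in $J$ or can be followed by a second step toward $y$ which does [BC]. A set family whose incidence vectors form a jump system is a *Δ-matroid*. It is *even* if all its members have the same parity. *Twisting* a family by a set $X$ replaces each member $\alpha$ by $\alpha\triangle X$.

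The next theorem collects the results from which we start. In (iii), a *Boolean edge problem* is a satisfiability problem in which each variable occurs in exactly two constraints.

**Theorem 1.**

- (i) *Weighted MS-matching is polynomial if the components of $D$ have at most two nodes, and NP-hard if three are allowed* [HK1].
- (ii) *If $A=\emptyset$ and each $B(v)$ is a jump system, then a factor can be found in polynomial time* [C], *and so can one of maximum weight* [DP].
- (iii) *Suppose a set of Boolean relations contains both constants and a nonempty relation which is not a Δ-matroid. If its satisfiability problem is NP-hard, then so is its Boolean edge problem* [F].

The polytope belonging to the tractable case of (i) is described in [HK2]. To state our results, we write $124$ for $\{1,2,4\}$, and so on, and put
$$\mathcal R_0=\{\emptyset,\,2,\,3,\,4,\,12,\,13,\,124,\,134,\,234,\,1234\}.$$

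**Theorem 2.**

- (i) *A maximum weight MS-factor can be found in polynomial time if the degree system of every component of $D$ is a jump system. Conversely, fix any component whose degree system is nonempty and not a jump system. Deciding whether an MS-factor exists is NP-complete for instances built from copies of it and from single nodes with degree sets $\{0\}$, $\{1\}$, $\{0,2\}$.*
- (ii) *Let $U_1,\dots,U_m$ be disjoint sets of at most four nodes of $G$. Let $\mathcal R_i$ be a Δ-matroid on $U_i$ which is not isomorphic to a twist of $\mathcal R_0$. A maximum weight matching whose set of matched nodes in each $U_i$ belongs to $\mathcal R_i$ can be found in polynomial time.*
- (iii) *Let a family of sets of size at most four be given, with rational costs. Suppose each member with more than two elements costs at least as much as some fractional partition of it into members of size one and two. Then a cheapest partition of the ground set into members can be found in polynomial time. With five in place of four the problem is NP-hard.*

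All three algorithms detect infeasibility. Part (iii) extends the simplex matching theorem of Anshelevich and Karagiozova [AK], which concerns sets of size three.

The difficulty already appears for a master with edges $1,2,3$ and degree set $\{0,1,3\}$, whose slave has a single edge $b$. The admissible edge sets form the Δ-matroid
$$\{\emptyset,\ 1,\ 2,\ 3,\ 123,\ 1b,\ 2b,\ 3b,\ 123b\}. \tag{1}$$
The approach to Theorem 1(ii) in [DP], [Ko] and [SZ] restricts all but two constraints to even subfamilies and solves a matching problem. But no even Δ-matroid inside (1) contains both $\emptyset$ and $123b$.

Kazda, Kolmogorov and Rolínek [KKR] solve the unweighted edge problem for even and for efficiently *coverable* Δ-matroids. The family (1) is not coverable. A cover at $\emptyset$ would contain $123b$ and hence some pair $ij\subset123$, and their definition would then require $ijb$ to be admissible. Two recent preprints deal with weighted general factors and valuated jump systems [X1] and with weighted edge problems for even Δ-matroids [X2]. We know of no published polynomial algorithm for the weighted problems in Theorem 2.

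We do not settle the weighted problem for all Δ-matroids. In particular, the Δ-matroid $\mathcal R_0$ is left open.

Section 2 describes the edges of the polytope of a network of arbitrary Δ-matroids. Section 3 contains the main new algorithm. Section 4 combines the two into a proof of Theorem 2.

## 2. The Polytope of a Network

A *rule* is a nonempty family $\mathcal R$ of subsets of a finite set of *terminals*, together with a cost function $f:\mathcal R\to\mathbb Q$. Unless stated otherwise, $f=0$. Two members are *adjacent* if they are the only minimizers of $f+\ell$ for some linear function $\ell$. The rule is *short* if adjacent members differ in at most two terminals. These are the valuated Δ-matroids of [CCLV].

It is well known that Δ-matroids with $f=0$ are short. To see this, twist so that $\emptyset$ and $\alpha$ are the only minimizers of $\ell$, and suppose $|\alpha|\ge3$. Choose $g\in\alpha$ with $|\ell_g|$ maximum. If $\ell_g\le0$, exchange $g$ starting from $\emptyset$. Otherwise exchange it starting from $\alpha$. In both cases we obtain a third minimizer.

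Join two members of a rule if they are adjacent and differ in exactly two terminals. The connected components of this graph are the *phases* of the rule. All members of a phase have the same parity.

A *network* consists of *sites* $v$, which carry rules on disjoint terminal sets, and of disjoint pairs of terminals, called *wires*. A terminal in no wire is *free*. A *solution* is a set $X$ of terminals which contains both or neither of the terminals of each wire, and whose part $X_v$ at each site belongs to the rule there. Its cost is $\sum_v f_v(X_v)$. Adjacency of solutions is defined as for members of a rule. If all $f_v$ vanish, it is adjacency on the convex hull of the solutions.

Let $d(X,Y)$ be the number of free terminals in $X\triangle Y$ plus the number of sites at which $X$ and $Y$ lie in different phases.

**Theorem 3.** *In a network of short rules, adjacent solutions satisfy $d(X,Y)\le2$.*

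*Proof.* We use induction on the number of wires. Without wires, $X$ and $Y$ differ at one site only and are adjacent there. Either they differ in one terminal, or they differ in two and share a phase. In both cases the claim holds.

Now let $X$ and $Y$ be the only minimizers for $\ell$. Delete a wire $\{g,h\}$ and let $d'$ refer to the resulting network.

If $X$ and $Y$ agree on the wire, we can enforce their common value by large coefficients at $g$ and $h$, so they remain adjacent. They also remain adjacent if the deletion creates no new solution. In both cases $d(X,Y)\le d'(X,Y)\le2$.

We may therefore assume that $X$ contains neither terminal, that $Y$ contains both, and that some new solution contains $h$ but not $g$. Perturb $\ell$ so that there is a unique best solution $W$ of the last kind, while $X$ and $Y$ stay uniquely best of their respective kinds.

Adjust $\ell_h$ until $X$ and $W$ tie, and then make $\ell_g$ very large. This shows that $X$ and $W$ are adjacent. Alternatively, adjust $\ell_g$ until $W$ and $Y$ tie, and then make $\ell_h$ very negative. This shows that $W$ and $Y$ are adjacent. Hence
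$$d(X,Y)+2=d'(X,Y)\le d'(X,W)+d'(W,Y)\le4. \qquad\square$$

For degree constraints on single nodes, this recovers the theorem of Dudycz and Paluch that an improvement needs to change the parity type of at most two nodes. Related work on jump systems is in [Ko] and [X1].

## 3. A Blossom Approach for the Crew Problem

An instance of the *crew problem* has a node set $N$ and two kinds of subsets of $N$, with rational costs $c$.

- The *links* are singletons and edges. Parallel edges are allowed.
- The *crews* are pairwise disjoint sets $C=K\cup\{t\}$. The *core* $K$ has odd size at least three, and the *tip* $t$ is not in $K$. Any two nodes of $K$ are joined by an edge of cost $0$, the singleton $\{t\}$ is a link of cost $0$, and $c(C)\ge0$.

We ask for a cheapest partition of $N$ into links and crews.

**Theorem 4.** *The crew problem can be solved in polynomial time.*

We run Edmonds' primal–dual algorithm [E], [S, Chapter 26] on the links, and let blossoms supply temporary artificial edges which represent the crews. Testing a blossom for a packing that uses a special odd subgraph goes back to Cornuéjols, Hartvigsen and Pulleyblank [CHP]; see Pap [P] for weights. Here the test itself may involve further crews. The main point, Lemma 2, is that one ordinary matching computation nevertheless suffices.

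By adding very expensive singletons, we may assume that every node has a singleton. In each core we fix an *anchor* $s$. A link *crosses* a set if it has exactly one node in it. A crew *leaves* $S$ if $K\subseteq S$ and $t\notin S$.

**Dual variables.** We maintain a laminar family $\mathcal L$ of odd sets with numbers $z_R$. It contains all one-element sets. Its other members are the *blossoms*, and for them $z_R\ge0$. A blossom may *own* an *artificial edge* $st$ for a crew which leaves it. From now on the artificial edges currently present count as edges and as links. A partition is *genuine* if it uses none of them.

Every link will satisfy
$$\bar c(Q):=c(Q)-\sum_{R\in\mathcal L:\ Q\text{ crosses }R}z_R\ \ge\ 0, \tag{2}$$
and it is *tight* if equality holds. The children of each blossom in $\mathcal L$ will be joined in an odd cycle by tight edges.

For a blossom $S$, let $\mathcal L_S$ consist of the members of $\mathcal L$ properly contained in $S$. Put
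$$\zeta(S)=\sum_{R\in\mathcal L_S}z_R,\qquad p_S(u)=\sum_{R\in\mathcal L_S,\ u\in R}z_R .$$
Define $c_S$ like $\bar c$, with $\mathcal L_S$ in place of $\mathcal L$. Links contained in $S$ satisfy $c_S\ge\bar c\ge0$.

Let $y$ be a nonnegative weighting of the links, and let $y(\delta(R))$ be the weight crossing $R$. Then
$$c(y)=\sum_Q y_Q\,c_S(Q)+\sum_{R\in\mathcal L_S}z_R\,y(\delta(R)). \tag{3}$$

As usual, the odd cycles give for each $u\in S$ a tight perfect matching $M(S,u)$ of $S-u$. Together with $\{u\}$, it crosses every set in $\mathcal L_S$ exactly once. By (3), it is a cheapest perfect matching of $S-u$, and its cost is
$$m(S,u)=\zeta(S)-p_S(u).$$
For a link $Q$ with $Q\cap S=\{u\}$, we write
$$w_S(Q)=c(Q)+m(S,u)=\zeta(S)+c_S(Q).$$

**Artificial edges.** Let $C=K\cup\{t\}$ leave $S$. An *exit* for $(S,C)$ is a singleton in $S$, or an artificial edge of $C$ whose owner is contained in $S$. Define
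$$g(S,C)=c(C)+\min\{c(M): M\text{ is a perfect matching of }S\setminus K\}.$$
Artificial edges are allowed in $M$, and the value may be infinite.

When a blossom $S$ is created, we do the following for each crew $C$ leaving it.

> If $g(S,C)<w_S(Q)$ for all existing exits $Q$, add an artificial edge $a=st$ with owner $S$ and cost $g(S,C)-m(S,s)$.

The new edge has $w_S(a)=g(S,C)$. It is deleted when $S$ is expanded. We maintain three properties.

- (A) For each crew $C$ leaving a blossom $S$, some exit $Q$ has $w_S(Q)\le g(S,C)$.
- (B) An artificial edge $a$ with owner $S$ has $c_S(a)\ge0$.
- (C) For such an edge $a=st$, we store a genuine partition of $S\cup\{t\}$ of cost at most $w_S(a)$.

Property (A) holds by construction. While $S$ exists, neither the edges inside $S$ nor the sets of $\mathcal L_S$ and their dual values change. So it suffices to establish (B) and (C) at the time of creation.

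Let $M$ be a set of disjoint links. An artificial edge $a\in M$ is *clean* if $M$ covers its owner and $a$ is the only link of $M$ crossing that owner.

**Lemma 1.** *If all artificial edges of $M$ are clean, we can construct a genuine partition of the nodes covered by $M$ of cost at most $c(M)$.*

*Proof.* Consider the artificial edges $a=st$ of $M$ whose owners $R$ are maximal among the owners that occur. Since these edges are clean, the sets $R\cup\{t\}$ are disjoint, and every other artificial edge of $M$ lies inside one of the sets $R$. On $R\cup\{t\}$, the set $M$ consists of $a$ and a perfect matching of $R-s$. This costs at least $w_R(a)$, so we may substitute the partition from (C). $\square$

To *spread* a core $K$ means to give weight $1/(|K|-1)$ to a zero-cost edge between each two of its nodes. A set containing exactly $j$ nodes of $K$, where $0<j<|K|$, is then crossed with weight
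$$\frac{j(|K|-j)}{|K|-1}\ge1, \tag{4}$$
with equality for $j=1$.

**Lemma 2.** *Every new artificial edge satisfies* (B), *and a partition as in* (C) *can be found in polynomial time.*

*Proof.* Suppose the edge is created for $(S,C)$, and let $M$ attain the minimum in $g=g(S,C)$.

Consider the maximal blossoms $R\in\mathcal L_S$ among those which are disjoint from $K$ and crossed exactly once by $M$. Inside each of them, replace $M$ by the appropriate matching $M(R,u)$. This preserves optimality. Afterwards, every member of $\mathcal L$ contained in such an $R$ is crossed exactly once.

We first show that $M$ crosses every $R\in\mathcal L_S$ with $K\subseteq R$. If not, the part $M_R$ of $M$ inside $R$ is a perfect matching of $R\setminus K$. By (A), there is an exit $Q$ for $(R,C)$, with $Q\cap R=\{u\}$, such that
$$c(C)+c(M_R)\ge c(Q)+m(R,u).$$
Now $(M\setminus M_R)\cup M(R,u)$ is a perfect matching of $S-u$. Therefore $g\ge c(Q)+m(S,u)=w_S(Q)$. Since $Q$ is also an exit for $(S,C)$, no edge would have been created.

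Let $y$ be the sum of the incidence vector of $M$ and the spread core $K$. It covers each node of $S$ with weight one. Moreover, $y(\delta(R))\ge1$ for all $R\in\mathcal L_S$. This follows from parity if $R\cap K=\emptyset$, from the preceding paragraph if $K\subseteq R$, and from (4) otherwise. By (3),
$$g\ \ge\ c(M)\ =\ \zeta(S)+\sum_Qy_Q\,c_S(Q)+\sum_{R\in\mathcal L_S}z_R\bigl(y(\delta(R))-1\bigr), \tag{5}$$
and every term of the two sums is nonnegative. Thus $g\ge\zeta(S)$, which is (B).

Next let $e=s't'$ be an artificial edge of $M$ with owner $R_0$. Put
$$\mathcal K=\{R\in\mathcal L_S:\ R_0\subseteq R,\ t'\notin R\}.$$
If some $R\in\mathcal K$ is disjoint from $K$ and crossed only once, then $e$ is clean by our choice of $M$. Suppose there is no such set. Then $y(\delta(R))\ge2$ for all $R\in\mathcal K$:

- If $R\cap K=\emptyset$, this is our assumption.
- If $K\subseteq R$, then $R\setminus K$ has even size and is crossed by $e$, so it is crossed at least twice.
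- Otherwise, $e$ and the spread core each contribute at least one.

Consequently, (5) gives
$$g\ \ge\ \zeta(S)+c_S(e)+\sum_{R\in\mathcal K}z_R\ =\ \zeta(S)+c_{R_0}(e)-\sum_{R\in\mathcal L_S,\ t'\in R,\ s'\notin R}z_R .$$
By (B) for $e$, we have $c_{R_0}(e)\ge0$. The last sum is at most $p_S(t')$, because sets containing both $s'$ and $t'$ are blossoms. Since $c(\{t'\})=0$, we obtain
$$g\ge\zeta(S)-p_S(t')=w_S(\{t'\}).$$
But $\{t'\}$ is an exit for $(S,C)$, so again no edge would have been created.

Hence all artificial edges of $M$ are clean. Apply Lemma 1 to $M$ and add the crew $C$. This proves (C). $\square$

We still need to show that the artificial edges account for all uses of crews. Let $Y$ be a set of disjoint links and crews. A blossom $R$ covered by $Y$ is *closed* if every member of $Y$ meeting $R$ is an edge inside $R$ or a crew leaving $R$.

The *spread* $y$ of $Y$ arises by replacing each crew by its spread core and the singleton at its tip. Clearly $c(y)\le c(Y)$. Furthermore,
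$$y(\delta(R))\ge1\quad\text{if the blossom $R$ is covered and not closed.} \tag{6}$$
Indeed, such an $R$ is crossed by a link of $Y$, or contains the tip of a crew of $Y$, or contains a nonempty proper part of the core of such a crew.

**Lemma 3.** *Let $Y$ consist of disjoint edges inside a blossom $R$ and crews leaving $R$, and let it cover $R$. Then there is a partition of the same nodes, of no greater cost, which retains only a proper subset of the crews of $Y$. Its other members are edges inside $R$, singletons, and artificial edges of discarded crews with owners contained in $R$.*

*Proof.* We use induction on $|R|$. If a blossom in $\mathcal L_R$ is closed, apply the induction hypothesis to the members meeting it. So assume that none is closed. Then (3) and (6) give $c(Y)\ge\zeta(R)$.

Let $T$ be the set of crews in $Y$. It is nonempty because $|R|$ is odd. It suffices to find $C\in T$ and an exit $Q$ for $(R,C)$ with
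$$w_R(Q)\le c(Y). \tag{7}$$
We can then replace $Y$ by $Q$, the appropriate matching $M(R,u)$, and the singletons at the remaining tips.

If a crew of $T$ has an artificial edge $a$ with owner in $\mathcal L_R$ and $c_R(a)<0$, then $w_R(a)<\zeta(R)$ and (7) holds. We may thus assume that all these edges have $c_R(a)\ge0$.

Fix $u\in R$. Let $W$ consist of disjoint edges inside $R$ and crews from $T$, and suppose it covers exactly the nodes $R-u$ within $R$. We claim that
$$c(W)\ge m(R,u). \tag{8}$$
Apply the induction hypothesis to $W$ as long as some blossom in $\mathcal L_R$ is closed. This process ends because the number of crews decreases. Let $y$ be the spread of the result.

Its support consists of links inside $R$, singletons at tips outside $R$, and artificial edges of crews of $T$ with owners in $\mathcal L_R$. All of these have $c_R\ge0$. The nodes of $R-u$ are covered with weight one, and $u$ is not covered. By (6), each blossom in $\mathcal L_R$ avoiding $u$ is crossed with weight at least one. Now (3) gives $c(W)\ge c(y)\ge\zeta(R)-p_R(u)$, which is (8).

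We now build a network as follows.

- Each crew $C=K\cup\{t\}$ in $T$ gives a site with one terminal for each node of $K$. Its rule consists of the even subsets of $K$, at cost $0$, and of $K$ itself, at cost $c(C)$.
- Each node of $R$ gives a site which selects exactly one terminal. It has one terminal for each incident edge inside $R$, and one for the core of $T$ containing the node, if there is one. The site of $u$ has an additional free terminal.
- Corresponding terminals are wired together, and the edge costs form a linear objective.

The crew rules are short. The even subsets form a Δ-matroid, so we only have to consider two minimizers $K$ and $K\setminus O$ with $|O|\ge3$ odd. Let $\lambda_i$ be the linear cost of dropping $i$, so that $\lambda(O)=c(C)$. If there were no other minimizer, then $\lambda_i>c(C)\ge0$ for every $i$, which is impossible.

The solutions containing the free terminal correspond to the sets $W$ in (8). Hence one of the cheapest of them uses no crew. Increase the crew costs slightly, and then perturb the linear objective generically by a still smaller amount. There is now a unique cheapest solution $X$ with the free terminal, and it uses no crew. There is also a unique cheapest solution $Y'$ without the free terminal, and its original cost is at most $c(Y)$.

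A suitable coefficient at the free terminal makes $X$ and $Y'$ the only minimizers. They differ in that terminal, so by Theorem 3 they differ in at most one phase. Each crew used by $Y'$ changes a parity, and hence a phase. As $|R|$ is odd, $Y'$ uses exactly one crew $C$. Thus $g(R,C)\le c(Y)$, and (A) gives (7). $\square$

*Proof of Theorem 4.* Start without blossoms, and with node values so small that (2) holds. Maintain a set $M$ of tight links, initially empty, each of which crosses a maximal set of $\mathcal L$. Every maximal set is crossed by at most one of them, and is *exposed* if it is crossed by none.

While an exposed set exists, grow an alternating tree from it, with outer and inner sets as usual. Always perform the first applicable step below.

1. *Augment.* Suppose an outer set contains a tight singleton, or has a tight edge to a maximal set outside the tree which is exposed or crossed by a singleton of $M$. Exchange along the path from the root, dropping that singleton of $M$ if there is one. Discard the tree.
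2. *Grow.* Suppose a tight edge joins an outer set to another maximal set outside the tree. Add that set and its partner in $M$.
3. *Shrink.* Suppose a tight edge joins two outer sets. Form the resulting outer blossom $S$ with $z_S=0$, and create its artificial edges.
4. *Expand.* Suppose an inner blossom $S$ has $z_S=0$. Delete the edges it owns and expand it in the usual way.
5. *Change $z$.* Raise the outer values and lower the inner values by the largest common amount that preserves (2) and keeps blossom values nonnegative.

Only the insertion and deletion of edges need justification. In Steps 3 and 4, the blossom $S$ is maximal and $z_S=0$. So by (B), an edge $a=st$ owned by $S$ satisfies
$$\bar c(a)=c_S(a)+\bar c(\{t\})\ge\bar c(\{t\})\ge0. \tag{9}$$
Hence Step 3 preserves (2).

In Step 4, the two tree edges at $S$ lead to outer sets, and one of them is the edge of $M$ at $S$. If either were owned by $S$, then (9) would give a tight singleton in an outer set, and Step 1 would have applied. Since $S$ is maximal, its edges belong to no blossom cycle either. Deleting them is therefore harmless.

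Let $n=|N|$. There are at most $n$ augmentations. Between two of them there are $O(n)$ steps, because outer blossoms are not expanded. Each shrinking requires at most $n$ weighted matching computations. In each step, the new numbers arise from the old ones by integer combinations with polynomially bounded coefficients and by halving. Their encoding lengths thus stay polynomial.

At termination, complete $M$ by the matchings $M(S,u)$. We obtain a partition into tight links which crosses every set of $\mathcal L$ exactly once. Its cost is $\sum_{R\in\mathcal L}z_R$, and its artificial edges are clean. Lemma 1 turns it into a genuine partition of no greater cost.

Conversely, take any genuine partition. Apply Lemma 3 until no blossom is closed, and pass to the spread. By (2) and (6), the cost is at least $\sum_{R\in\mathcal L}z_R$. Hence the partition found is optimal. $\square$

The matching computation in $g(S,C)$ cannot be omitted. Take the core $\{1,2,3\}$, further nodes $0,1',2',3'$, zero-cost edges $ii'$ and $0i'$, and an edge $2'3'$ of cost $\gamma>0$. These seven nodes can form a blossom with all dual values zero, so any six of them can be matched at no cost. Using the crew, however, forces the edge $2'3'$, and $g(S,C)=c(C)+\gamma$.

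## 4. Proof of Theorem 2

A *gadget* is a crew instance with zero costs and distinguished nodes, called *ports*. It *realizes* the family of those sets of ports whose deletion leaves a partitionable instance. Every twist of a realizable family is realizable. To twist at a port, attach a pendant node to it and make that node the port instead.

A class of Δ-matroids is *admissible* if the following can be computed in polynomial time for each of its rules:

- one member;
- a list of subfamilies, called *pieces*, with gadgets realizing them;
- for any given member, a piece containing its whole phase.

**Lemma 4.** *In a network of admissible rules without free terminals, a solution minimizing given integer wire costs can be found in polynomial time.*

*Proof.* If one piece is chosen at each site, we obtain a crew problem. Take the disjoint union of the gadgets, and join the two ports of each wire by an edge carrying its cost.

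Let $X$ be a solution. Choose at each site a piece containing the phase of $X$. Solve the crew problems for this choice and for all choices that differ from it at one or two sites. If $X$ is not optimal, then some adjacent solution is better. By Theorem 3, that solution is feasible in one of these polynomially many problems. So we can improve $X$ or prove it optimal.

Bit scaling turns this into a polynomial algorithm [SWZ]. An optimum for $\lfloor c/2^{k+1}\rfloor$ needs at most as many improvements as there are wires to become optimal for $\lfloor c/2^k\rfloor$. The same bound holds for any starting solution at the coarsest scale.

To obtain a starting solution, insert into each wire a site with three terminals whose rule is the family of even sets. Keep the old cost on one half of the wire. Connect the third terminal, by a very expensive wire, to a new site with one unrestricted terminal. Any choice of members at the old sites now extends to a solution. An optimum avoids the expensive wires whenever the original network is solvable. The new rules are the degree rules $\{0,2\}$ and $\{0,1\}$, which are shown to be admissible below. $\square$

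*Proof of Theorem 2(i).* We first simplify $D$. Let $(u,v)$ be an arc. If $0\notin B(u)$, remove $0$ from $B(v)$. If $B(v)=\{0\}$, replace $B(u)$ by $B(u)\cap\{0\}$. If $0\notin B(v)$ or $B(u)=\{0\}$, delete the arc. Repeat this as long as possible.

The admitted degree vectors do not change. Each old degree system is a product of new ones, so the new ones are jump systems too. Every node on a remaining arc admits both degree zero and a positive degree. Thus the degree system $J$ of its component contains $0$ and all vectors of positive admissible degrees.

Let $(u,v)$ be a remaining arc. Take such a positive vector $x$ with $x_v$ as small as possible and $x_u$ arbitrary.

- The step from $x$ toward $0$ at $v$ leaves $J$. A second step can return to $J$ only at $u$, and only if $x_u=x_v=1$. Moreover, neither $u$ nor $v$ can have a third node as a slave.
- The step from $0$ toward $x$ at $u$ must be followed by the step at $v$. So neither node has a third node as a master.

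The components are therefore of three types:

- (a) a single node whose degree set is a jump system;
- (b) two nodes with degree system $\{(0,0),(1,1)\}$;
- (c) a slave $u$ and a master $v$ with degree system $(\{0,1\}\times B(v))\setminus\{(1,0)\}$, where $0,1\in B(v)$.

Make each component a site, whose terminals are the edge ends at its nodes, and make each edge a wire. The rule $\mathcal R$ of a site consists of the terminal sets whose degree vectors lie in $J$.

This rule is a Δ-matroid. Let $\alpha,\beta\in\mathcal R$, and let $g\in\alpha\triangle\beta$ lie at the node $v$. If both $\alpha\setminus\beta$ and $\beta\setminus\alpha$ contain terminals at $v$, we can exchange $g$ without changing any degree. Otherwise, changing $g$ is a step toward the degree vector of $\beta$, and the jump system property applies.

We now describe the pieces. A *parity interval* is a set $\{a,a+2,\dots,b\}$. For type (a), each phase has its degrees in one maximal parity interval of $B(v)$. This interval is realized by the standard gadget: take $\deg v-b$ nodes joined to all ports, and $b-a$ further nodes joined to all ports and to one another.

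For a node $u$ with degree set $\{0,1\}$, take $\deg u$ nodes joined to all its ports and call one of them $\sigma_u$. This node is available for use elsewhere exactly when $u$ has degree one. Type (b) is realized by adding the edge $\sigma_u\sigma_v$, in the manner of [HK1].

For type (c), note that $\alpha$ and $\alpha\triangle\{g,h\}$ are not adjacent if both intermediate sets belong to $\mathcal R$. So a move within a phase does one of three things:

- it keeps the degree vector;
- it changes the master's degree by two, between positive values;
- it passes between $(0,0)$ and $(1,1)$.

Let $I_1=\{1,3,\dots,k\}$ be the maximal parity interval of $B(v)$ containing $1$. As pieces we can take the products $\{a\}\times I$, where $a\in\{0,1\}$ and $I$ is any other maximal parity interval of $B(v)\setminus\{0\}$, together with
$$\{(0,0)\}\cup(\{0,1\}\times I_1). \tag{10}$$

Only (10) needs a new gadget. Join all ports of $v$ to $\deg v-k$ new nodes and to a further set $L$ of $k$ nodes. Join $L$ by a perfect matching to the core $K$ of a crew $K\cup\{t\}$, and add the edge $t\sigma_u$. If $k=1$, use an ordinary edge in place of the crew, and keep the singleton $\{t\}$.

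If $v$ has degree $b$, then exactly $b$ nodes of $L$ are matched into $K$. The rest of $K$ can be covered by edges inside $K$ precisely when $b$ is odd, and then both degrees of $u$ are possible. The crew can be used precisely when $b=0$ and $t$ is not matched to $\sigma_u$. So the gadget realizes (10), and Lemma 4 applies to the negated weights.

For the converse, give each node $v$ of the fixed component $\max B(v)$ terminals. The resulting rule is not a Δ-matroid. Otherwise, we could represent any two degree vectors by sets that are nested at each node, and the exchange property would make $J$ a jump system. Nodes with the degree sets $\{0\}$, $\{1\}$ and $\{0,2\}$ supply the constants, equality, and the relation "exactly one of three", whose satisfiability problem is NP-hard. Theorem 1(iii) gives the result. $\square$

*Proof of Theorem 2(ii).* Give each node in some $U_i$ an additional terminal meaning "unmatched", and the degree set $\{1\}$. Wire these terminals to a site carrying the twist of $\mathcal R_i$ by $U_i$. All other nodes get the degree set $\{0,1\}$. By Lemma 4, it suffices to show that every phase of such a rule $\mathcal R$ lies in a realizable subfamily.

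Twist so that the phase contains $\emptyset$. Let $\mathcal E$ be the family of even members of $\mathcal R$, and let $\Pi$ be the graph formed by its two-element members. If there are at most three terminals, or if $\mathcal E$ contains no two complementary sets, then $\mathcal E$ consists of the node sets of the matchings of $\Pi$. It is therefore realizable.

Otherwise, twist by an even set so that $\emptyset,1234\in\mathcal E$. If $\mathcal E$ contains a second complementary pair, the same description holds.

Suppose now that $\emptyset,1234$ is the only complementary pair. If the phase misses one of these two sets, delete that set from $\mathcal E$ and use the first construction after a suitable twist. So assume that the phase contains both. Then each of them is adjacent to an edge of $\Pi$.

The edges of $\Pi$ intersect pairwise, and twisting by $1234$ turns a star with three edges into a triangle. We may therefore assume that $\Pi$ is $\{12\}$, $\{12,13\}$ or $\{12,13,23\}$. No edge contains $4$. Hence exchange from $\emptyset$ toward $1234$ gives $4\in\mathcal R$, and exchange from $1234$ toward $4$ gives $124,134,234\in\mathcal R$.

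- If $\Pi$ is the triangle, then $\mathcal E\cup\{4,124,134,234\}$ is the family of sets that can be partitioned by one crew with core $123$ and tip $4$, together with its links. This subfamily is realizable.
- If $\Pi=\{12\}$, then also $123\in\mathcal R$ by symmetry. So $1234$ is not adjacent to $12$, a contradiction.
- If $\Pi=\{12,13\}$, then exchange from $\emptyset$ toward $234$ gives $2,3\in\mathcal R$. The two adjacencies now force $1\notin\mathcal R$ and $123\notin\mathcal R$. Thus $\mathcal R=\mathcal R_0$, which was excluded. $\square$

*Proof of Theorem 2(iii).* A cheapest fractional partition can be chosen to consist of singletons, edges, and odd cycles with weight $\frac12$, since these are the vertices of the fractional matching polytope. If it is integral for some member of size three or four, that member is redundant and we delete it.

Every remaining large member $Z$ has the form $K$ or $K\cup\{t\}$ with $|K|=3$. Define $p_i+p_j=c(ij)$ for distinct $i,j\in K$, and $p_t=c(\{t\})$. By assumption, $\kappa=c(Z)-\sum_{i\in Z}p_i\ge0$.

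Replace $Z$ by new paths $i,i',i''$ for $i\in Z$, with $c(ii')=p_i$ and $c(i'i'')=0$. Add a crew of cost $\kappa$ with core $\{i'':i\in K\}$ and tip $t''$, together with its zero-cost links. If $Z=K$, the tip is an extra node. This construction covers $Z$ at cost $c(Z)$. Each of its other uses imitates existing small members at their own cost. So Theorem 4 applies.

For size five, take the members $12,13,23,45,12345$ at cost zero. They satisfy the hypothesis. The sets they can partition do not form a Δ-matroid, because the exchange from $12345$ toward $\emptyset$ fails at $4$.

A Boolean edge problem with this relation, the constants, and "exactly one of three" becomes a partition problem as follows. Take a node for each occurrence of a variable, and join the two occurrences by an edge which stands for the value $0$. Place a copy of the five members on each occurrence of the relation. For "exactly one" and for the constant $1$, add a node joined to the occurrences concerned. For the constant $0$, add nothing. Theorem 1(iii) completes the proof. $\square$
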